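# The Tikhonov Parameters of Fast SVD-Truncated Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Boutsidis and Magdon-Ismail approximates the SVD-truncated solution $x_k=A_k^\dagger b$ by a vector $\tilde x_k$, using $p$ steps of subspace iteration on $k$ Gaussian vectors. We ask which regularization it performs for a given $p$. The mean of $\tilde x_k$ is a Tikhonov solution with filter factors $d_i/(d_i+\mu_i)$, where $d_i=\sigma_i(A)^{4p+4}$. We prove that, for every $A$, $k$, $p$ and $i$,
$$k-1<\sum_j\frac{d_j}{d_j+\mu_i}<k+1,$$
and that the slack of one cannot be reduced. We also determine each $\mu_i$ up to an absolute constant factor. No spectral gap, oversampling or large dimension is assumed. This gives the order of $\mathbb E\|\tilde x_k-x_k\|_2^2$ on every instance. It also shows that the algorithm attains the optimal mean-square regularization rate for smoothness $\nu$, uniformly over all matrices, if and only if $p\ge\nu-1$.

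## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $\rho$ and SVD $A=\sum_{i\le\rho}\sigma_iu_iv_i^T$, and let $b\in\mathbb R^m$. The problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|_2$$
is usually regularized by damping the terms of its minimum-norm solution $x_{opt}=A^\dagger b$. Tikhonov regularization with parameters $\lambda_1,\dots,\lambda_\rho$ returns
$$x_\lambda=\sum_{i=1}^\rho\frac{\sigma_i^2}{\sigma_i^2+\lambda_i^2}\,\frac{u_i^Tb}{\sigma_i}\,v_i .$$
The SVD-truncated solution $x_k$ is the extreme choice in which the first $k$ parameters are zero and the others are infinite.

Boutsidis and Magdon-Ismail [2] start from this description of $x_k$. They replace the best rank-$k$ approximation $A_k$ by a matrix $\tilde A_k$ obtained from $p$ steps of randomized subspace iteration, and return $\tilde x_k=\tilde A_k^\dagger b$. Their guarantee needs $p$ to be at least of order $\ln n/\ln(1/\gamma_k)$, where $\gamma_k=\sigma_{k+1}/\sigma_k$. When the singular values decay slowly, this is far more iterations than one would run.

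With a smaller $p$ the algorithm still regularizes the problem. So we ask: *which parameters $\lambda_i$ does the fast algorithm itself use?*

**Our contributions.** Let $\mu>0$ solve $\sum_i\sigma_i^{4p+4}/(\sigma_i^{4p+4}+\mu)=k$. We show that $\mathbb E\tilde x_k=x_\lambda$ with
$$\lambda_i^2\approx\mu/\sigma_i^{4p+2},$$
and we quantify the approximation for all matrices. Theorem 2 says that it is wrong by less than one unit of $k$. One unit of $k$ can matter a great deal near a large spectral gap, so Theorem 3 gives every $\lambda_i$ up to an absolute constant factor. The only corrections are two explicit logarithms, which can be large only when there is a large gap at $k-1$ or at $k+1$.

Corollary 4 deduces the order of the mean-square error on every instance. Theorem 5 shows that the number of iterations needed for optimal regularization depends only on the smoothness of the solution. Theorem 10 shows that these results are sharp.

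## 2 Related Work

Regularization with a randomized SVD is analyzed in [2, 11, 13, 18]. These papers treat the randomized factorization as a perturbation of the exact one, and obtain upper bounds that are informative when the perturbation is small. The factorization itself has been studied extensively. See [10, 14] for gap-free bounds on the approximation error and [15, 17] for bounds on subspace angles. Such bounds do not determine the error for a given right-hand side.

Our question reduces to finding $\mathbb EP$, where $P$ is the orthogonal projector onto the range of $D^{1/2}G$, the matrix $D$ is positive diagonal, and $G$ is Gaussian with $k$ columns. Chen, Huang and Wang [3] showed that $\mathbb EP$ is diagonal, with entries ordered like those of $D$. The resemblance between random projection and ridge shrinkage is discussed in [16].

The approximation $\mathbb EP\approx D(D+\mu I)^{-1}$ is known, and the closest work to ours is that of Dereziński, Liang, Liao and Mahoney [5]. They prove it for $I-\mathbb EP$ with relative error $O(r^{-1/2})$, provided that the stable rank $r=\operatorname{tr}D/\|D\|_2$ exceeds $k$ by a constant factor. Their result also covers sub-Gaussian sketches. Related bounds appear in [7]. The formula is exact for a determinantal modification of the sketch [6]. It also underlies the asymptotic results of [1, 12] and the non-asymptotic results of [4], which place conditions on the spectrum.

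Power iteration works against such conditions. In our setting $r=\sum_i(\sigma_i/\sigma_1)^{4p+4}$, which is below $1.1$ for $\sigma_i=1/i$ even at $p=0$. Theorems 2 and 3 have no hypothesis on the spectrum and control both $\mathbb EP$ and $I-\mathbb EP$ from both sides. To our knowledge, they are the first results of this kind.

Two ingredients of our proofs are standard. One is integration by parts over a group of rotations, as in the Stein and loop equations of random matrix theory. The other is the classical integral (8).

## 3 Preliminaries

*Basic Notation.* The thin SVD is $A=U\Sigma V^T$, and $e_i$ is the $i$th standard basis vector. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. All Gaussians are real and all arithmetic is exact.

*The Ideal Filter.* Fix $d_1\ge\dots\ge d_\rho>0$ and an integer $1\le k<\rho$. For $s>0$ put
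$$\phi_i(s)=\frac{d_i}{d_i+s},\qquad N(s)=\sum_{i=1}^\rho\phi_i(s).$$
The function $N$ decreases from $\rho$ to $0$. Let $\mu$ solve $N(\mu)=k$. The deviations of this filter from sharp truncation are
$$\varepsilon_i=1-\phi_i(\mu)\quad(i\le k),\qquad\varepsilon_i=\phi_i(\mu)\quad(i>k).$$
Define
$$v=\sum_{i\le k}\varepsilon_i=\sum_{i>k}\varepsilon_i,\qquad\omega=\sum_{i=1}^\rho\varepsilon_i(1-\varepsilon_i).$$
On at least one side of $k$, all the $\varepsilon_i$ are at most $1/2$. Hence
$$v/2\le\omega\le2v.\tag{1}$$
The function $k-N(s)$ is concave in $s$ and convex in $1/s$. Its tangents at $s=\mu$ give
$$\omega\,(1-\mu/s)\le k-N(s)\le\omega\,(s/\mu-1).\tag{2}$$

*The Random Projector.* Let $D=\operatorname{diag}(d_i)$, let $G\in\mathbb R^{\rho\times k}$ have i.i.d. standard Gaussian entries, and let $P$ be the orthogonal projector onto the range of $D^{1/2}G$. Almost surely $0<P_{ii}<1$, and
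$$\sum_jP_{jj}=k,\qquad\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii}).\tag{3}$$
Changing the sign of a row of $G$ preserves its law, so $\mathbb EP$ is diagonal. Define $f_i$ and $\mu_i>0$ by
$$f_i=\mathbb EP_{ii}=\phi_i(\mu_i).$$

*Duality.* The range of $G$ is a uniformly random $k$-dimensional subspace $\mathcal E$, and $I-P$ projects onto $D^{-1/2}\mathcal E^\perp$. Thus $I-P$ is the random projector for $(D^{-1},\rho-k)$. Passing to this dual problem reverses the order of the indices. It replaces $f_i,\mu_i,\mu$ by $1-f_i,1/\mu_i,1/\mu$, and it preserves $\varepsilon_i$, $v$ and $\omega$.

*Rotating Two Rows.* Fix $i\ne j$. A dot denotes the derivative at $\vartheta=0$ along
$$G(\vartheta)=\exp\!\big(\vartheta\sqrt{d_id_j}\,(e_ie_j^T-e_je_i^T)\big)\,G.$$

**Lemma 1.** *Let $M=d_i(1-P_{ii})+d_jP_{ii}$. Then*
$$\dot P_{ii}=2MP_{ij},\qquad\dot P_{ij}=MP_{jj}-d_jP_{ii}+(d_j-d_i)P_{ij}^2.$$
*Moreover, $\mathbb E\dot F=0$ for every smooth function $F$ of $P$.*

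*Proof.* The matrix $Y=D^{1/2}G$ satisfies $\dot Y=KY$ with $K=d_ie_ie_j^T-d_je_je_i^T$. Differentiating $P=Y(Y^TY)^{-1}Y^T$ gives $\dot P=(I-P)KP+PK^T(I-P)$, and we read off the two entries. The law of $G(\vartheta)$ does not depend on $\vartheta$. The rank-$k$ projectors form a compact manifold, so we may differentiate the constant $\mathbb EF$ under the expectation. ∎

## 4 Main Result

The algorithm of [2] takes integers $p\ge0$ and $1\le k<\rho$.

1. Draw $S\in\mathbb R^{n\times k}$ with i.i.d. standard Gaussian entries, and orthonormalize the columns of $(AA^T)^pAS$ to obtain $Q$.
2. Set $\tilde A_k=QQ^TA$ and return $\tilde x_k=\tilde A_k^\dagger b$.

We use the notation of Section 3 with
$$d_i=\sigma_i^{4p+4}.$$
In particular, the numbers $\mu_i$ do not depend on $b$.

**Theorem 2.** *For all $A,b,k,p$, we have $\mathbb E\tilde x_k=x_\lambda$ with $\lambda_i^2=\mu_i/\sigma_i^{4p+2}$, and*
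$$k-1<N(\mu_1)\le N(\mu_2)\le\dots\le N(\mu_\rho)<k+1.\tag{4}$$
*Consequently, $\min\{\mu_i/\mu,\ \mu/\mu_i\}>1-1/\omega$ for every $i$.*

In words, the true filter lies between the ideal filters with $k-1$ and $k+1$ degrees of freedom.

Inequality (4) holds for any positive $d_i$, and it contains a familiar bound. For $p=0$, the projector $U^TQQ^TU$ corresponds to $d_i=\sigma_i^2$. For these $d_i$ and $k\ge2$, let $s$ solve $N(s)=k-1$. Since $k-1\le r+\sum_{j>r}d_j/s$, we obtain for all $0\le r\le k-2$
$$\mathbb E\|A-\tilde A_k\|_F^2=\sum_id_i(1-f_i)\le(k-1)s\le\Big(1+\frac r{k-r-1}\Big)\sum_{j>r}\sigma_j^2.$$
The last expression is the bound of [10, Theorem 10.5].

If $\gamma_k<1$, then $\omega\to0$ as $p\to\infty$, and (4) no longer determines the order of $\mu_i$. The next theorem covers this regime together with all the others. Put $\ell_k=\ell_{k+1}=1$ and
$$\ell_i=1+\ln\frac v{v-\varepsilon_k}\quad(i<k),\qquad\ell_i=1+\ln\frac v{v-\varepsilon_{k+1}}\quad(i>k+1).$$

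**Theorem 3.** *For all $A,k,p$,*
$$\mu_i\asymp\mu\,\ell_i\quad(i\le k),\qquad\mu_i\asymp\mu/\ell_i\quad(i>k).$$

The absolute constants that our proof gives are very large, and we have not tried to reduce them.

The mean filter also determines the mean-square error of a single run.

**Corollary 4.** *For all $A,b,k,p$,*
$$\mathbb E\|\tilde x_k-x_k\|_2^2\asymp\sum_{i=1}^\rho\ell_i\,\varepsilon_i\,\frac{(u_i^Tb)^2}{\sigma_i^2}.\tag{5}$$

The terms with $i>k$ are essential. For $b=u_{k+1}$ we have $x_k=0$, while $\tilde x_k\ne0$ almost surely. So the bound relative to $\|x_k\|_2$ in [2, Theorem 5] needs a restriction on $b$. The mean-square residual of a single run involves second moments of $P$, and we do not determine it here.

In an inverse problem the goal is to recover an unknown $x_*$, and closeness to $x_k$ is secondary. For this goal very few iterations are needed. We extend the notation by $\tilde x_0=0$ and $\tilde x_\rho=x_{opt}$.

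**Theorem 5.** *Let $b=Ax_*+\eta$, where $x_*=(A^TA)^{\nu/2}z$ and $0<\nu\le p+1$. Given $\tau>0$, let $k$ be an integer nearest to $N(\tau^{4p+4})$. Then*
$$\mathbb E\|\tilde x_k-x_*\|_2^2\lesssim\tau^{2\nu}\|z\|_2^2+\tau^{-2}\|\eta\|_2^2.\tag{6}$$

If $\|z\|_2\le1$ and $\|\eta\|_2\le\delta$, then $\tau=\delta^{1/(\nu+1)}$ gives the bound $O(\delta^{2\nu/(\nu+1)})$. This is the optimal worst-case order, and exact truncation attains the same order [8]. For $\nu\le1$, no power iteration is needed at all. The rank $k$ in Theorem 5 depends on the spectrum, and it may exceed the number of singular values above $\tau$.

### 4.1 Proof of Theorem 2

Let $G=V^TS$, which is a standard Gaussian matrix, and let $c=\Sigma^{-1}U^Tb$. The range of $Q$ lies in the range of $A$, so $Q^Tb=Q^TAx_{opt}$. Hence
$$\tilde x_k=(Q^TA)^\dagger Q^Tb=(Q^TA)^\dagger(Q^TA)\,x_{opt}.$$
This is the orthogonal projection of $x_{opt}=Vc$ onto the range of $A^TQ$, which is the range of $V\Sigma^{2p+2}G$. Therefore
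$$\tilde x_k=VPc.\tag{7}$$
Since $\mathbb EP=\operatorname{diag}(\phi_i(\mu_i))$, the formula for $\mathbb E\tilde x_k$ follows.

The key to (4) is that any two filter factors are an exact mixture of ideal filters.

**Lemma 6.** *For $i\ne j$ there is a random variable $\Lambda\in(0,\infty)$ such that $f_i=\mathbb E\phi_i(\Lambda)$ and $f_j=\mathbb E\phi_j(\Lambda)$. If $\rho=2$ and $k=1$, then $\Lambda=\sqrt{d_1d_2}$.*

*Proof.* Rotating rows $i,j$ of $G$ through an independent uniform angle preserves the law of $G$. We fix $G$ and average over the angle.

Let $D_0$ be $D$ with $d_i$ and $d_j$ replaced by $1$. The matrix $H=G^TD_0G$ is unchanged by the rotation. Let $G_0\in\mathbb R^{2\times k}$ consist of the two rows, and let $\alpha,\beta\in[0,1]$ be the eigenvalues of $B=G_0H^{-1}G_0^T$. The rotation conjugates $B$. If the angle $\vartheta$ is measured from an eigenvector of $B$, then
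$$B_{11}=\alpha\cos^2\vartheta+\beta\sin^2\vartheta,\qquad B_{22}=\beta\cos^2\vartheta+\alpha\sin^2\vartheta.$$

For $l\in\{i,j\}$ put $a_l=1-\alpha+\alpha d_l$ and $b_l=1-\beta+\beta d_l$. Then
$$\frac{\det(G^TDG)}{\det H}=\det\big(I+\operatorname{diag}(d_i-1,d_j-1)B\big)=a_ib_j\cos^2\vartheta+b_ia_j\sin^2\vartheta.$$
We apply the identity [9, §4.226]
$$\frac1{2\pi}\int_0^{2\pi}\ln(\xi^2\cos^2\vartheta+\chi^2\sin^2\vartheta)\,d\vartheta=2\ln\frac{\xi+\chi}2\qquad(\xi,\chi>0)\tag{8}$$
with $\xi=\sqrt{a_ib_j}$ and $\chi=\sqrt{b_ia_j}$. Since $P_{ii}=d_i\,\partial_{d_i}\ln\det(G^TDG)$, the average $\bar P_{ii}$ over the angle satisfies
$$\bar P_{ii}=\frac{d_i\,(\alpha\xi/a_i+\beta\chi/b_i)}{\xi+\chi},\qquad1-\bar P_{ii}=\frac{(1-\alpha)\xi/a_i+(1-\beta)\chi/b_i}{\xi+\chi}.$$
Thus $\bar P_{ii}=\phi_i(\Lambda)$, where
$$\Lambda=\frac{(1-\alpha)\zeta+1-\beta}{\alpha\zeta+\beta},\qquad\zeta=\frac{\xi/a_i}{\chi/b_i}=\sqrt{\frac{b_ib_j}{a_ia_j}}.$$
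Both $\xi+\chi$ and $\zeta$ are symmetric in $i$ and $j$, so $\bar P_{jj}=\phi_j(\Lambda)$ with the same $\Lambda$. Almost surely $B$ is neither $0$ nor $I$, so $0<\Lambda<\infty$. Now take the expectation over $G$. If $\rho=2$ and $k=1$, then $(\alpha,\beta)=(1,0)$ and $\Lambda=\sqrt{d_1d_2}$. ∎

Let $i<j$. We have $\phi_j(s)=\Psi(\phi_i(s))$ for all $s$, where $\Psi(y)=d_jy/(d_i(1-y)+d_jy)$ is convex on $[0,1]$. Lemma 6 and Jensen's inequality give
$$f_j\ge\Psi(f_i)=\phi_j(\mu_i).\tag{9}$$
Hence $\mu_j\le\mu_i$, which proves the middle inequalities in (4).

Next we show that $N(\mu_1)\ge k-f_1$. Both sides are continuous in $D$, so we may assume $d_1>d_2$. Write $X=P_{11}$. For $j>1$, Lemma 1 gives
$$\dot P_{1j}=(d_1-d_j)\big[(1-X)P_{jj}-P_{1j}^2\big]-d_j(X-P_{jj}).$$
Taking expectations and using (9),
$$\mathbb E\big[(1-X)P_{jj}-P_{1j}^2\big]=d_j\frac{f_1-f_j}{d_1-d_j}\le d_j\frac{\phi_1(\mu_1)-\phi_j(\mu_1)}{d_1-d_j}=(1-f_1)\,\phi_j(\mu_1).$$
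We sum over $j>1$ and use (3):
$$k(1-f_1)-2\,\mathbb E[X(1-X)]\le(1-f_1)\big(N(\mu_1)-f_1\big).$$
Since $\mathbb E[X(1-X)]\le f_1(1-f_1)$, it follows that $N(\mu_1)\ge k-f_1>k-1$. By duality, $N(\mu_\rho)<k+1$. The last claim of the theorem follows from (2) with $s=\mu_i$. ∎

### 4.2 Proof of Theorem 3

Rescale $D$ so that $\mu=1$. We work on a logarithmic scale, with
$$q_j(t)=\phi_j(e^t),\qquad\Delta(t)=k-N(e^t).$$
Then $q_j'=-q_j(1-q_j)$, the function $\Delta$ is increasing, and $\Delta(0)=0$. Fix an index $i$, and define random variables $T$ and $\pi_j$ by
$$P_{ii}=q_i(T),\qquad\pi_j=\frac{P_{ij}^2}{P_{ii}(1-P_{ii})}\quad(j\ne i).$$
By (3), the $\pi_j$ sum to one. Put
$$\bar\pi_j(t)=\mathbb E[\pi_j\mid T=t],\qquad\theta(t)=\sum_{j\ne i}\bar\pi_j(t)\,q_j(t)\in[0,1].$$

We first find the law of $T$ in terms of $\theta$. We then show that $\theta$ can be replaced by an explicit function, and evaluate the resulting integrals.

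**Lemma 7.** *The variable $T$ has a positive, absolutely continuous density $w$, and almost everywhere*
$$-2w'/w=R:=\Delta+q_i-\theta.\tag{10}$$
*The functions $\bar\pi_j$ have locally absolutely continuous versions, and almost everywhere*
$$-2\bar\pi_j'\le1-q_j-\bar\pi_j\,(q_j+R).\tag{11}$$

*Proof.* Let $\psi$ be smooth with compact support. Then $F=\psi(T)P_{ij}/M$ is a smooth function of $P$, because it vanishes when $P_{ii}$ is near $0$ or $1$. With all the $q$'s evaluated at $T$, we have
$$\frac{d_jP_{ii}}M=q_j,\qquad\frac{(d_j-d_i)P_{ij}^2}M=\pi_j(q_j-q_i).$$
Lemma 1 gives $\dot M=2(d_j-d_i)MP_{ij}$ and $\dot T\,P_{ij}/M=-2\pi_j$. So $\mathbb E\dot F=0$ reads
$$2\,\mathbb E[\psi'(T)\pi_j]=\mathbb E[\psi(T)R_j],\qquad R_j=P_{jj}-q_j+\pi_j(q_i-q_j).\tag{12}$$
Summing over $j\ne i$ and using (3) gives $2\,\mathbb E\psi'(T)=\mathbb E[\psi(T)R(T)]$.

The function $R$ is bounded. So the distributional derivative of the law of $T$ is a finite measure, and this law has a density $w$. The identity now says that $-2w'=Rw$, which is integrable. Thus $w$ is absolutely continuous. It is a nonzero solution of a linear differential equation, so it is positive.

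In the same way, (12) says that $-2(\bar\pi_jw)'=\bar R_jw$, where $\bar R_j(t)=\mathbb E[R_j\mid T=t]$. Hence $-2\bar\pi_j'=\bar R_j-\bar\pi_jR$. Since $I-P$ is positive semidefinite, $(1-P_{ii})(1-P_{jj})\ge P_{ij}^2$. This means $P_{jj}\le1-\pi_jq_i$. So $R_j\le1-q_j-\pi_jq_j$, which gives (11). ∎

**Lemma 8.** *Let $i'=k+1$ if $i\le k$, and let $i'=k$ otherwise. For all $t_1<t_2$,*
$$\int_{t_1}^{t_2}|\theta-q_{i'}|\,dt\le6+4\big(\Delta(t_2)-\Delta(t_1)\big).$$

*Proof.* Let $\mathcal H=\{j<i':j\ne i\}$, which has $k-1$ elements, and let $\mathcal L=\{j\ge i':j\ne i\}$. Put
$$h=\sum_{j\in\mathcal H}\bar\pi_jq_j\in[0,1],\qquad r=\sum_{j\in\mathcal L}q_j.$$
Then $\theta\le h+r$, and
$$R=1-\theta+\sum_{j\in\mathcal H}(1-q_j)-r\ge-r.$$
Differentiating $h$ and using (11),
$$-2h'\le\sum_{j\in\mathcal H}(1+3\bar\pi_j)\,q_j(1-q_j)-h+hr.$$
It follows that
$$\theta\le2h'+4\sum_{j\in\mathcal H}q_j(1-q_j)+2r.$$

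For $t\ge\ln d_{i'}$ and $j\in\mathcal L$ we have $q_j\le1/2$, so $2q_j\le4q_j(1-q_j)$. Since $\Delta'=\sum_jq_j(1-q_j)$, we obtain $\theta\le2h'+4\Delta'$ for these $t$. On any interval to the right of $\ln d_{i'}$, the integral of $\theta$ is therefore at most $2$ plus four times the increment of $\Delta$.

Duality replaces $T$ by $-T$, $\theta(t)$ by $1-\theta(-t)$ and $\Delta(t)$ by $-\Delta(-t)$, and it respects the definition of $i'$. So the same bound holds for $1-\theta$ on intervals to the left of $\ln d_{i'}$. Finally, $q_{i'}$ differs from the indicator of $\{t<\ln d_{i'}\}$ by $2\ln2<2$ in $L^1(\mathbb R)$. ∎

**Lemma 9.** *Suppose that $v\le4$ and $i\le k<j$. Then*
$$I_{ij}:=\int_0^\infty\exp\Big(-\frac12\int_0^t(\Delta-q_i-q_j)\Big)\,dt\asymp\frac{\ell_i}{\sqrt v}.$$

This is an elementary estimate, and its proof is in the Appendix.

We now prove the theorem. By duality we may assume $i\le k$. If $v>4$, then $\ell_i\le1+\ln(4/3)$, and $\omega>2$ by (1). Theorem 2 then gives $1/2<\mu_i<2$, as required. So assume $v\le4$.

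Let $g$ be the multiple of $q_iw$ with $g(0)=1$. Since $d_i(1-q_i)=e^tq_i$, Lemma 7 gives
$$\mu_i=\frac{d_i(1-f_i)}{f_i}=\frac{\int e^tg\,dt}{\int g\,dt},\qquad-2(\ln g)'=\Delta+2-q_i-\theta.\tag{13}$$
Define $g_0$ by $g_0(0)=1$ and $-2(\ln g_0)'=\Delta+2-q_i-q_{k+1}$.

*Replacing $g$ by $g_0$.* Let $J_0=\{t:|\Delta(t)|\le4\}$. This is an interval containing $0$, possibly unbounded. Let $J$ be the set of points within distance one of $J_0$. Each of the four functions $F\in\{g,\,e^tg,\,g_0,\,e^tg_0\}$ satisfies
$$|2(\ln F)'+\Delta|\le2.$$
So $F$ decays at rate at least one as $t$ moves away from $J_0$. Summing a geometric series over unit intervals gives $\int_{\mathbb R}F\le2\int_JF$. On $J$, Lemma 8 gives
$$|\ln(g/g_0)|\le\frac12\int_J|\theta-q_{k+1}|\,dt\le\frac12(6+32+2)=20.$$
Thus replacing $g$ by $g_0$ changes each integral in (13) by at most an absolute constant factor.

*Evaluating the integrals.* We have $\int_0^\infty e^tg_0\,dt=I_{i,k+1}$. After the substitution $t\mapsto-t$, the integral $\int_{-\infty}^0g_0\,dt$ becomes the integral of Lemma 9 for the dual problem. In that problem the index $k+1$ becomes the truncation index $\rho-k$, for which $\ell=1$, and $i$ becomes a larger index. Hence
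$$\int_0^\infty e^tg_0\,dt\asymp\frac{\ell_i}{\sqrt v},\qquad\int_{-\infty}^0e^tg_0\,dt\le\int_{-\infty}^0g_0\,dt\asymp\frac1{\sqrt v}.$$

It remains to bound $\int_0^\infty g_0\,dt$. For $t\ge0$,
$$-2(\ln g_0)'\ge\Delta+1-q_{k+1}\ge0.$$
For $t\ge1$ the middle expression is at least $1/8$. This is clear if $\varepsilon_{k+1}\le1/2$. Otherwise $\omega>1/4$ by (1), and $\Delta(1)>1/8$ by (2). So $\int_0^\infty g_0\,dt\lesssim1\lesssim v^{-1/2}$. Substituting these estimates in (13) gives $\mu_i\asymp\ell_i$. ∎

### 4.3 Proofs of Corollary 4 and Theorem 5

For $i<k$ we have $v-\varepsilon_k\ge\varepsilon_i$, so $v/(v-\varepsilon_k)\le\min\{v,2\}/\varepsilon_i$. We combine this with its dual and with $1+\ln y\le2\sqrt y$. For all $i$, this gives
$$\ell_i\varepsilon_i\le2\sqrt{\varepsilon_i\min\{v,2\}}\le3.\tag{14}$$
Theorem 3 now yields
$$1-f_i\asymp\frac{\ell_i\varepsilon_i}{1-\varepsilon_i+\ell_i\varepsilon_i}\asymp\ell_i\varepsilon_i\quad(i\le k),\qquad f_i\asymp\ell_i\varepsilon_i\quad(i>k).\tag{15}$$

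*Proof of Corollary 4.* Let $\Pi$ project onto the first $k$ coordinates. By (7),
$$\|\tilde x_k-x_k\|_2^2=c^T(P-P\Pi-\Pi P+\Pi)\,c.$$
The expectation is $\sum_{i\le k}(1-f_i)c_i^2+\sum_{i>k}f_ic_i^2$. Now apply (15). ∎

*Proof of Theorem 5.* By (7), $\tilde x_k-x_*=V\big[P\Sigma^{-1}U^T\eta-(I-P)V^Tx_*\big]$, where $P=0$ if $k=0$ and $P=I$ if $k=\rho$. The two terms are orthogonal, so
$$\mathbb E\|\tilde x_k-x_*\|_2^2=\sum_if_i\frac{(u_i^T\eta)^2}{\sigma_i^2}+\sum_i(1-f_i)\,\sigma_i^{2\nu}(v_i^Tz)^2.\tag{16}$$
Put $s=\tau^{4p+4}$. We claim that
$$1-f_i\lesssim\sqrt{s/d_i}=(\tau/\sigma_i)^{2p+2},\qquad f_i\lesssim\sqrt{d_i/s}=(\sigma_i/\tau)^{2p+2}.\tag{17}$$
Since $0\le f_i\le1$ and $\nu\le p+1$, the claim implies $1-f_i\lesssim(\tau/\sigma_i)^{2\nu}$ and $f_i\lesssim(\sigma_i/\tau)^2$. Then (6) follows from (16).

The condition $|N(s)-k|\le1/2$ is preserved by duality, so it suffices to prove the first bound in (17). It is trivial if $k=\rho$. If $k=0$, then $\phi_i(s)\le1/2$, so $d_i\le s$ and the bound holds. Let $1\le k<\rho$.

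Suppose first that $\mu\le16s$. For $i\le k$, (14) and (15) give $1-f_i\lesssim\sqrt{\varepsilon_i}\le\sqrt{\mu/d_i}$. For $i>k$, Theorem 3 gives $1-f_i\le\sqrt{\mu_i/d_i}\lesssim\sqrt{\mu/d_i}$. Both bounds suffice.

Now suppose that $\mu>16s$. By (2), $\frac{15}{16}\omega\le N(s)-k\le\frac12$, so $v<3/2$ by (1). We show that $d_{k+1}<16s$. If not, then for all $j\le k+1$,
$$\frac{1-\phi_j(s)}{1-\phi_j(\mu)}\le\frac s\mu+\frac s{d_j}\le\frac18.$$
This gives $N(s)\ge k+1-(v+1)/8>k+1/2$, a contradiction.

So $d_{k+1}<16s$, and the first bound in (17) is trivial for $i>k$. For $j>k$ we also get $\phi_j(\mu)\le17(s/\mu)\,\phi_j(s)$. As the argument falls from $\mu$ to $s$, every $\phi_j$ increases, and the total increase is at most $1/2$. Hence $\sum_{j>k}\phi_j(s)\le v+1/2\le2$, and so $v\le34s/\mu$. For $i\le k$, (14) and (15) now give
$$1-f_i\lesssim\sqrt{\varepsilon_iv}\lesssim\sqrt{\frac\mu{d_i}\cdot\frac s\mu}=\sqrt{s/d_i}.\qquad∎$$

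## 5 Lower Bounds: The Slack and the Smoothness Limit are Unavoidable

Small examples show that the slack of one in Theorem 2, the logarithms in Theorem 3 and the condition $\nu\le p+1$ in Theorem 5 are all necessary.

**Theorem 10.** *Fix $p\ge0$.*

*(a) There is a sequence of instances with $N(\mu_\rho)\to k+1$ and $\mu_\rho/\mu\to0$. There is another with $N(\mu_1)\to k-1$ and $\mu_1/\mu\to\infty$.*

*(b) For all $\nu>0$ and $0<\delta<1$, there are $A,z,\eta$ with $\|A\|_2=\|z\|_2=1$ and $\|\eta\|_2=\delta$ such that, for $x_*=(A^TA)^{\nu/2}z$ and $b=Ax_*+\eta$,*
$$\min_k\ \mathbb E\|\tilde x_k-x_*\|_2^2\ge\tfrac12\,\delta^{2(p+1)/(p+2)}.$$
*Hence, if $\nu>p+1$, no choice of $k$ gives the rate $O(\delta^{2\nu/(\nu+1)})$ uniformly over matrices.*

*Proof.* (a) Take $\rho=3$, $k=1$ and $(d_1,d_2,d_3)=(1,1,a)$ with $a<1$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Therefore
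$$f_3=\int_0^1\frac{ay^2\,dy}{1-(1-a)y^2}=\frac a{1-a}\left(\frac{\operatorname{artanh}\sqrt{1-a}}{\sqrt{1-a}}-1\right).\tag{18}$$
As $a\to0$, we have $f_3\sim\frac a2\ln(1/a)$, so $\mu_3\sim2/\ln(1/a)$. Hence
$$N(\mu_3)=\frac2{1+\mu_3}+f_3\to2,\qquad\mu=\frac{1+\sqrt{1+8a}}2\to1.$$
The dual instances form the second sequence.

(b) Take $A=\operatorname{diag}(1,\sigma)$ with $\sigma=\delta^{1/(p+2)}$, and take $z=x_*=e_1$ and $\eta=\delta e_2$. The squared error is $1$ for $k=0$, and it is $\delta^2/\sigma^2=\sigma^{2p+2}$ for $k=2$. For $k=1$, Lemma 6 gives $\mu_1=\sigma^{2p+2}$. By (16), the mean-square error is then at least $1-f_1\ge\sigma^{2p+2}/2$. ∎

Theorem 3 also depends on $S$ being real. For a complex Gaussian start with $k=1$ and $(d_1,d_2)=(1,a)$, we have $f_2=\int_0^1ay\,(1-y+ay)^{-1}dy\sim a\ln(1/a)$ as $a\to0$. The ideal filter gives $\phi_2(\mu)\sim\sqrt a$.

## 6 Numerical Illustration

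Take $A=\operatorname{diag}(1,1,\frac12)$ and $k=1$. Then $f_3$ is given by (18) with $a=16^{-(p+1)}$, and $f_1=f_2=(1-f_3)/2$. The table evaluates these closed forms, so no sampling is involved.

| $p$ | $\mu$ | $\mu_1$ | $\mu_3$ | $N(\mu_1)$ | $N(\mu_3)$ | $\ell_3\,\mu_3/\mu$ |
|---|---|---|---|---|---|---|
| 0 | 1.112 | 1.163 | 0.766 | 0.976 | 1.208 | 2.27 |
| 1 | 1.008 | 1.020 | 0.399 | 0.994 | 1.439 | 2.32 |
| 3 | 1.000 | 1.000 | 0.191 | 1.000 | 1.680 | 2.18 |
| 9 | 1.000 | 1.000 | 0.074 | 1.000 | 1.863 | 2.07 |

As $p$ grows, $N(\mu_3)$ approaches the bound $k+1=2$ of Theorem 2. At $p=9$ the uncorrected prediction $\mu_3\approx\mu$ is wrong by a factor above $13$. The last column includes the logarithm of Theorem 3, and it stays nearly constant.

## Appendix A: Proof of Lemma 9

Recall that $\mu=1$ and $v\le4$. Thus $\varepsilon_l=1/(1+d_l)$ for $l\le k$, and $\varepsilon_l=d_l/(1+d_l)$ for $l>k$. Write
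$$\kappa=\Delta-q_i-q_j=\Big[\sum_{l\le k}(1-q_l)+(1-q_i)-1\Big]-\Big[\sum_{l>k}q_l+q_j\Big].\tag{19}$$

*Case 1: $d_{k+1}>16$.* Here $v>16/17$ and $\varepsilon_k<1/17$, so $\ell_i/\sqrt v\asymp1$. By (1) and (2), $-2\le\kappa\le120$ on $[0,\ln16]$. For $t\ge\ln16$ and $l\le k$, we have $1-q_l\ge16/(d_l+16)\ge8\varepsilon_l$. So $\Delta\ge8v-v>6$ and $\kappa\ge4$ for these $t$. Therefore $I_{ij}\asymp1$.

*Case 2: $d_{k+1}\le16$.* For $l>k$,
$$\int_0^\infty q_l\,dt=\ln(1+d_l)\le17\varepsilon_l.$$
The second bracket in (19) therefore has integral at most $34v\le136$, and we may drop it at the cost of an absolute constant factor. For $l\le k$ and $s=e^t-1$, we have $\exp\int_0^t(1-q_l)=1+\varepsilon_ls$. Hence
$$I_{ij}\asymp\int_0^\infty\frac{ds}{\sqrt{(1+s)\,W(s)}},\qquad W(s)=(1+\varepsilon_is)\prod_{l\le k}(1+\varepsilon_ls).$$
The largest of the $k+1$ numbers $\varepsilon_i,\varepsilon_1,\dots,\varepsilon_k$ is $\varepsilon_k$. Let $y=v-\varepsilon_k+\varepsilon_i$ be the sum of the others, and let $Z=y+\varepsilon_k\in[v,2v]$ be the sum of all of them. If $i<k$, then
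$$v-\varepsilon_k\le y\le2(v-\varepsilon_k).\tag{20}$$

Suppose first that $\varepsilon_k\le y$. Then $\ell_i\asymp1$, by definition if $i=k$ and by (20) if $i<k$. Each of the $k+1$ numbers is at most $Z/2$, so their second elementary symmetric function is at least $Z^2/4$. Thus
$$(1+Zs/2)^2\le W(s)\le e^{Zs}.$$
The integral is at most $\int_0^\infty s^{-1/2}(1+Zs/2)^{-1}ds\asymp Z^{-1/2}$. Restricting it to $s\le1/Z$ shows that it is at least $(eZ(1+Z))^{-1/2}$, which is of the same order because $Z\le8$. So $I_{ij}\asymp v^{-1/2}$.

Suppose now that $\varepsilon_k>y$. Then $i<k$, and (20) gives $\varepsilon_k\asymp v$ and $\ell_i\asymp1+\ln(\varepsilon_k/y)$. We have
$$(1+\varepsilon_ks)(1+ys)\le W(s)\le(1+\varepsilon_ks)\,e^{ys}.$$
Splitting the integral at $1/\varepsilon_k$ and $1/y$ bounds it above by $\varepsilon_k^{-1/2}\big(4+\ln(\varepsilon_k/y)\big)$. Since $1+s\le(1+\varepsilon_ks)/\varepsilon_k$, the integral is at least
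$$e^{-1/2}\int_0^{1/y}\frac{\sqrt{\varepsilon_k}}{1+\varepsilon_ks}\,ds=\frac{\ln(1+\varepsilon_k/y)}{\sqrt{e\,\varepsilon_k}}.$$
Both bounds are of order $\ell_i/\sqrt v$. ∎
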